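# ToyDown by Telescoping: A Short Proof of the District Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** ToyDown is a simplified model of the Census Bureau's TopDown algorithm, introduced by Cohen, Duchin, Matthews, and Suwal to study redistricting. Their main theorem expresses the population error of any district as an explicit linear combination of the injected noise, when outputs may be arbitrary real numbers. We prove this theorem in full with one telescoping sum. We also show that both of their fragmentation bounds fail for some parameters as printed, and we give short proofs of corrected bounds for the same homogeneous hierarchies and square tilings.

## 1 Introduction

The redistricting data from the 2020 Census passed through an algorithm called TopDown before publication [1]. TopDown adds noise to the counts in a hierarchy of geographic units, from the nation down to *census blocks*, and then adjusts the noisy counts so that they add up. Electoral districts cut across this hierarchy. The error in a district's population therefore depends on how the noise from many levels accumulates and cancels.

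Cohen, Duchin, Matthews, and Suwal [3] determined this error in a model called ToyDown, which keeps the requirement that counts add up but drops integrality, non-negativity, and the Bureau's other constraints. We revisit both theorems of their paper.

**Error expressions.** The main theorem [3, Theorem 2] underlies their variance formulas, their budget analysis, and their fragmentation score. It consists of a recurrence for the error in a single unit and a closed formula for the error in a district.

The recurrence is familiar. Its update rule appears in the top-down pass of Hay, Rastogi, Miklau, and Suciu [5, Theorem 3]. Zhu, Van Hentenryck, and Fioretto [8] find the error distribution for one set of siblings by a change of basis. Lebeda, Pagh, and Sejer [6, Lemma 2.1] apply the same step recursively to control the variance of each unit.

The direct route from there to a district is to unroll the recurrence along the path to each block, sum over blocks, exchange the sums, identify sums of products of reciprocal degrees with the district's weights, and regroup by noise variable. Our proof removes all of these steps. It uses only the fact that siblings receive equal adjustments, which makes the claimed formula telescope. No induction or computation of coefficients is needed.

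The technique is classical summation by parts. The child-minus-parent differences are those of the Haar expansion, used for private range queries by Xiao, Wang, and Gehrke [7]. Since [3] prints no proof of either theorem, our comparison is with the direct route just described. We were unable to consult the journal version [4] and make no claim about its contents.

**District construction.** The second theorem [3, Section 6] bounds the fragmentation of greedy districts in homogeneous hierarchies and of square districts in square tilings. We give a counterexample to each printed inequality and derive corrected bounds from one identity. The corrected bounds imply both numerical estimates reported in [3] for its model of Dallas County.

## 2 The ToyDown model

### 2.1 Hierarchies and counts

We follow the notation of [3]. A *hierarchy* $H$ is a finite rooted tree with levels $H_1,\dots,H_d$. The root is labeled $1$, and the leaves, or *blocks*, make up $H_d$. A node $h$ has level $\ell(h)$, children $h_1,\dots,h_{n(h)}$, and, unless it is the root, a parent $\hat h$. We call $H$ *homogeneous* if $n(h)=n_{\ell(h)}$ depends only on the level.

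An assignment of numbers to nodes is *consistent* if the number at each non-leaf is the sum of the numbers at its children. The true populations $a_h$ are consistent.

### 2.2 Noising and post-processing

Given positive privacy budgets $\varepsilon_1,\dots,\varepsilon_d$, ToyDown runs in two stages.

- **Noising.** Set $\widehat a_h=a_h+L_h$, where the $L_h$ are independent Laplace variables with mean $0$ and variance $8/\varepsilon_{\ell(h)}^2$.
- **Post-processing.** Set $\alpha_1=\widehat a_1$. For $\ell=2,\dots,d$ in turn, choose real numbers $\{\alpha_h\}_{h\in H_\ell}$ minimizing $\sum_{h\in H_\ell}(\alpha_h-\widehat a_h)^2$, subject to each set of siblings summing to the value already chosen for its parent.

The output is $\alpha$. Different sets of siblings share no constraint, so each set is optimized separately.

## 3 District errors

### 3.1 The error formula

**Definition 1 (Weights and errors).** A *district* is a set $D\subseteq H_d$. A block has *weight* $w_h=1$ if it lies in $D$ and $w_h=0$ otherwise. The weight of any other node is the average of its children's weights. The *errors* are $E_h=\alpha_h-a_h$ and $E_D=\sum_{h\in D}E_h$.

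**Theorem 2 (Error expressions [3]).** *On any hierarchy, ToyDown has $E_1=L_1$. For every non-root node $h_i$ and every district $D$,*

$$
E_{h_i}=L_{h_i}+\frac1{n(h)}\Big(E_h-\sum_{j=1}^{n(h)}L_{h_j}\Big),
\qquad
E_D=w_1L_1+\sum_{h\ne1}(w_h-w_{\hat h})L_h. \tag{1}
$$

*Proof.* The root is not adjusted, so $E_1=L_1$. Fix a non-leaf $h$. Consistency gives $\sum_iE_{h_i}=E_h$. The adjustments $\alpha_{h_i}-\widehat a_{h_i}=E_{h_i}-L_{h_i}$ have the least sum of squares among real numbers with total $E_h-\sum_jL_{h_j}$, so they are all equal. This is the first formula.

The numbers $w_{h_i}-w_h$ sum to zero, and $E_{h_i}-L_{h_i}$ does not depend on $i$. Hence

$$
\sum_i(w_{h_i}-w_h)L_{h_i}
=\sum_i(w_{h_i}-w_h)E_{h_i}
=\sum_iw_{h_i}E_{h_i}-w_hE_h .
$$

Sum over all non-leaves $h$. The left side becomes $\sum_{h\neq 1}(w_h-w_{\hat h})L_h$. On the right, everything cancels except the terms for the leaves and the root, leaving $E_D-w_1E_1=E_D-w_1L_1$. ∎

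### 3.2 Consequences for the privacy budget

Three points are worth noting. First, the proof holds for every value of the noise and for arbitrary real weights on the blocks. It also applies type by type to multi-attribute ToyDown when negative outputs are allowed. It does not cover non-negative ToyDown or TopDown, where siblings can receive unequal adjustments.

Second, the terms in the formula for $E_D$ are independent, which gives the variance formula of [3].

**Corollary 3 (District variance).** *For every district, $\mathbb E(E_D)=0$ and*

$$
\operatorname{Var}(E_D)=\frac{8w_1^2}{\varepsilon_1^2}+\sum_{\ell=2}^d\frac8{\varepsilon_\ell^2}\sum_{h\in H_\ell}(w_h-w_{\hat h})^2 .
$$

Third, take $H$ homogeneous and $D$ a single block. Its ancestor at level $\ell$ has weight $p=1/(n_\ell\cdots n_{d-1})$, and all other weights on that level vanish. The inner sum is then $p^2(1-1/n_{\ell-1})$, and we recover their block-level formula.

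**Corollary 4 (Block variance).** *For a block $h$ in a homogeneous hierarchy,*

$$
\operatorname{Var}(E_h)=\frac8{\varepsilon_1^2(n_1\cdots n_{d-1})^2}+\sum_{\ell=2}^d\frac{8n_{\ell-1}(n_{\ell-1}-1)}{\varepsilon_\ell^2(n_{\ell-1}\cdots n_{d-1})^2}.
$$

## 4 Greedy vs square districts

We now turn to the second theorem of [3], which concerns the following score.

**Definition 5 (Fragmentation).** Let $\mathsf{Frag}(D)=\sum_{h\ne1}(w_h-w_{\hat h})^2$.

When every level has budget $\varepsilon/d$, Corollary 3 reads $\operatorname{Var}(E_D)=\frac{8d^2}{\varepsilon^2}(w_1^2+\mathsf{Frag}(D))$.

From here on, $H$ is homogeneous and $k$ is an integer with $n_1\cdots n_{d-2}\ge k\ge2$. Two ways of drawing a district are compared.

- **Greedy** builds a district $D_G$ of $\lfloor|H_d|/k\rfloor$ blocks. Starting at the root, it takes whole children as long as they fit. If more blocks are needed, it moves into one unused child and repeats.
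- **Square** requires a *square tiling*, in which each unit at level $\ell<d$ is a $\sqrt{n_\ell}\times\sqrt{n_\ell}$ grid of its children. The blocks then form an $S\times S$ grid. It also requires $s=S/\sqrt k$ to be an integer. It returns a uniformly random $s\times s$ square of blocks $D_\square$.

In the second case $\sqrt k=S/s$ is rational, hence an integer, so $S\ge2s$.

### 4.1 Corrected bounds

**Theorem 6 (Fragmentation bounds).** *Let $H$ be homogeneous, with $n_1\cdots n_{d-2}\ge k\ge2$. Put $k_\ell=\max\{2,k/|H_\ell|\}$ and $t=\sqrt{n_1\cdots n_{d-2}/k}$. Every output of Greedy satisfies*

$$
\mathsf{Frag}(D_G)\le\sum_{\ell=1}^{d-1}\frac{k_\ell-1}{k_\ell^2}\,n_\ell .
$$

*If $H$ is a square tiling and $|H_d|/k$ is a perfect square, then*

$$
\mathbb E(\mathsf{Frag}(D_\square))\ge\frac23\Big(t-\frac76\Big)(n_{d-1}-1).
$$

*Proof.* Let $V_\ell=\sum_{h\in H_\ell}w_h(1-w_h)$, so that $V_\ell\ge0$ and $V_d=0$. Expanding the squares and using $\sum_iw_{h_i}=n(h)w_h$ gives

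$$
\sum_{h\in H_{\ell+1}}(w_h-w_{\hat h})^2=n_\ell V_\ell-V_{\ell+1}. \tag{2}
$$

(This is the usual formula for the decrease in Gini impurity in a classification tree [2].) Therefore

$$
n_{d-1}V_{d-1}\le\mathsf{Frag}(D)\le\sum_{\ell=1}^{d-1}n_\ell V_\ell. \tag{3}
$$

*Greedy.* At most one unit on level $\ell$ has weight strictly between $0$ and $1$, and its weight is at most $|H_\ell|/k$. So $V_\ell\le\frac1{k_\ell}(1-\frac1{k_\ell})$, and (3) gives the bound.

*Square.* Fix a level $\ell$ whose units have side $b$, and put $\tau=s/b$. Let $x_p$ be the fraction of the width of the $p$th column of units that the district spans. Define $y_q$ likewise for rows. The weights on this level are the products $x_py_q$. The vectors $x$ and $y$ are independent and identically distributed, and each sums to $\tau$. With $\delta=\mathbb E\sum_px_p(1-x_p)\in[0,\tau]$, we get

$$
\mathbb E(V_\ell)=\tau^2-\Big(\mathbb E\sum_px_p^2\Big)^2=\delta(2\tau-\delta), \tag{4}
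$$

which is increasing in $\delta$ on $[0,\tau]$.

Suppose $\tau\ge1$, so that the left and right sides of the district never cut the same column. A side at integer coordinate $j$ contributes $\varphi(j)=\{j/b\}(1-\{j/b\})$ to $\sum_p x_p(1-x_p)$, where braces denote fractional part. The function $\varphi$ is non-negative and has period $b$, with mean $\frac16(1-b^{-2})$ over a period.

Each side is uniform on $S-s+1>s$ consecutive integers. Discarding fewer than $b$ of them, a fraction less than $1/\tau$, leaves whole periods. Thus $\delta\ge\delta_0:=\frac13(1-b^{-2})(1-1/\tau)$, and

$$
\mathbb E(V_\ell)\ge\delta_0\Big(2\tau-\frac13\Big)\ge\frac23(1-b^{-2})\Big(\tau-\frac76\Big)\qquad(\tau\ge1). \tag{5}
$$

At level $d-1$ we have $b^2=n_{d-1}$ and $\tau=t\ge1$, so (3) finishes the proof. ∎

### 4.2 Comparison with the printed bounds

Let $\lambda$ be the least $\ell$ with $n_1\cdots n_\ell\ge k$. Under the same hypotheses, [3] states

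$$
\mathbb E(\mathsf{Frag}(D_G))\le\frac{k-1}{k^2}\sum_{\ell=1}^{\lambda}n_\ell+\frac14\sum_{\ell=\lambda+1}^{d-1}n_\ell,
\qquad
\mathbb E(\mathsf{Frag}(D_\square))\ge\frac23\Big(s-\frac{11}2\Big)\sqrt{n_{d-1}}.
$$

When $\lambda=1$, the first inequality is exactly the Greedy bound of Theorem 6. For larger $\lambda$ it can fail. Take $(n_1,n_2,n_3)=(4,16,4)$ and $k=16$, so that $\lambda=2$. Greedy selects four of the sixteen children of one level-2 unit. These sixteen nodes alone contribute $4(\frac34)^2+12(\frac14)^2=3$ to the score, while the printed upper bound is $139/64<3$.

The second inequality can also fail. Take $(n_1,n_2)=(4,m^2)$ and $k=4$, so that $s=m$. At level 2 we have $b=m$ and $\tau=1$. Each side of the district ranges over one period of $\varphi$ and one additional zero, so $\delta<\frac13$. By (2) and (4),

$$
\mathbb E(\mathsf{Frag}(D_\square))=\frac34+(m^2-1)\,\mathbb E(V_2)<1+\frac59m^2 .
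$$

The printed lower bound is $\frac23m^2-\frac{11}3m$. At $m=100$ it equals $6300$, while the expectation is below $5557$. Letting $m$ grow shows that no absolute constant can replace $\frac{11}2$. In Appendix A we prove that $\frac{11}2\sqrt{n_{d-1}}$ can.

For Dallas County, [3] uses $(n_1,n_2,n_3)=(484,4,25)$ and $k=4$, and reports bounds of $98$ for Greedy and $264$ for Square. Here $t=22$, and Theorem 6 gives $98$ and $333\frac13$. The printed Square formula evaluates to $348\frac13$, whereas $264$ is the value of $\frac23(t-\frac{11}2)(n_{d-1}-1)$. If this last expression was the intended bound, then Theorem 6 implies it for all admissible parameters.

## 5 Conclusion

The ToyDown error formula rests on two facts about each set of siblings: their adjustments are equal, and their weights average to the weight of their parent. Telescoping does the rest, on any hierarchy and for any district. The fragmentation bounds need corrections, but the numerical comparison of greedy and square districts in [3] stands.

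## Appendix A. The leading term for square districts

The Square bound in Theorem 6 uses only the bottom level of the score. One more level recovers the leading term printed in [3].

**Proposition 7.** *Under the hypotheses for Square in Theorem 6, and with $n=n_{d-1}$,*

$$
\mathbb E(\mathsf{Frag}(D_\square))\ge\frac23\Big(s-\frac{11}2\sqrt n\Big)\sqrt n=\frac23\Big(t-\frac{11}2\Big)n .
$$

*Proof.* We may assume $t>\frac{11}2$. Levels $\ell\le d-2$ with $n_\ell=1$ can be contracted without changing the score, so we may also assume $n_{d-2}=m^2$ with $m\ge2$. By (2) and (5),

$$
\mathbb E(\mathsf{Frag}(D_\square))\ge m^2\,\mathbb E(V_{d-2})+(n-1)\,\mathbb E(V_{d-1})
\ge m^2\,\mathbb E(V_{d-2})+\frac23\Big(n-2+\frac1n\Big)\Big(t-\frac{11}2\Big).
$$

It suffices to show that $m^2\,\mathbb E(V_{d-2})\ge\frac23(2-\frac1n)(t-\frac{11}2)$. At level $d-2$ we have $b=m\sqrt n$ and $\tau=t/m$.

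*Case $\tau\ge2$.* Since $m\ge2$ is an integer and $t\ge2m$,

$$
m\Big(t-\frac76m\Big)-2\Big(t-\frac73\Big)=(m-2)\Big(t-\frac76(m+2)\Big)\ge0.
$$

With $b^2\ge4n$, inequality (5) gives $m^2\,\mathbb E(V_{d-2})\ge\frac23(2-\frac1{2n})(t-\frac73)$, which is enough.

*Case $\tau<2$.* We claim that $\delta\ge\tau/32$. If $\tau\le\frac12$, then every $x_p\le\frac12$, so $\delta\ge\tau/2$.

If $\tau>\frac12$, then $S\ge2s>b$. As $b$ divides $S$, we get $S-s\ge S/2\ge b$. Whole periods of $\varphi$ therefore account for at least half of the positions $j$ of the left side. The first column met by the district has $x_p=\min\{1-\{j/b\},\tau\}$, and $\tau>\frac12$ implies $x_p(1-x_p)\ge\varphi(j)$. Hence $\delta\ge\frac1{12}(1-b^{-2})\ge\frac1{16}>\tau/32$, proving the claim.

Finally, (4) and the inequality $t^2\ge22(t-\frac{11}2)$ give

$$
m^2\,\mathbb E(V_{d-2})\ge\frac{63}{1024}\,t^2\ge\frac43\Big(t-\frac{11}2\Big),
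$$

which is again enough. ∎
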